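# The Number of Simulations Needed for Efficient Estimation of Smooth Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many times a simulator must be run to estimate a Markov model from $n$ observations as precisely as by maximum likelihood. The simulator is a black box which maps $k$ observed conditioning variables and $m$ uniform shocks into the next observation, with $\kappa=k+m-1\ge1$. It is Hölder smooth of order $s\ge 1$, all variables have compact support, and the transition density is regular, identifies the parameter and is bounded away from zero. Uniformly over this class, efficiency is attainable if and only if the total number of runs grows faster than $n^{\kappa/(\kappa+2s)}$. If it grows more slowly, no estimator is uniformly root-$n$ consistent. The threshold is sublinear in every dimension. For methods which use only the output of the simulator at random shocks, such as kernel-based simulated likelihood, the threshold is $n$.

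**Keywords:** Simulated maximum likelihood; efficiency; Markov chain; simulation budget; minimax lower bound.

**JEL-Classification:** C13, C14, C15, C32.

## 1 Motivation and Main Results

Many dynamic models can be simulated although their likelihood cannot be evaluated. Nonparametric simulated maximum likelihood (NPSMLE) then replaces the transition density by a kernel estimate computed from simulated draws (Fermanian and Salanié, 2004; Kristensen and Shin, 2012). This method is one reason why Kristensen (2008) extended the uniform convergence rates of Hansen (2008) to parameter-dependent data. Such rates deliver a number of draws which is sufficient for one particular estimator to be efficient. They do not tell us how many draws efficiency requires, which is what matters when each draw involves solving an economic model. We answer this question for smooth, fully observed Markov models with compact support, with upper and lower bounds that match without logarithmic factors.

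The efficiency results known to us use at least as many simulations as observations. NPSMLE generates a growing number of draws at each conditioning value and each trial parameter. The efficient method of moments uses a long simulated path (Gallant and Long, 1997). The closest earlier result is that of Nickl and Pötscher (2010), who obtain efficiency for i.i.d. data on an interval when the simulated sample is of larger order than $n$. This agrees with the familiar variance inflation of simulated moments (McFadden, 1989; Pakes and Pollard, 1989). Forneron (2019), Niu et al. (2023) and Bharti et al. (2023) reduce the simulation error of a given moment or discrepancy through better quadrature. We are not aware of an earlier result that identifies the smallest budget over all estimators.

The main theorem is stated in this section. Section 2 treats two examples: methods that do not control the shocks, and a scalar autoregression. Section 3 contains the lemmas and proofs.

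We observe $(X_t,Y_t)$, $t=1,\dots,n$, where
$$Y_t=g(X_t,\varepsilon_t;\theta)\in[0,1]^d,\qquad X_t=(Y_{t-1},\dots,Y_{t-L},W_t)\in[0,1]^k. \tag{1}$$
The shocks $\varepsilon_t$ are unobserved and i.i.d. uniform on $[0,1]^m$, $m\ge d$. The covariates $W_t$ are i.i.d. and independent of the shocks. Lags or covariates may be absent. The initial values are arbitrary constants, so the data need not be stationary. The function $g$ is defined for parameters in a compact convex set $\Theta\subset\mathbb R^q$. The true $\theta$ lies in a compact subset $\Theta_0$ of the interior of $\Theta$, and $\Theta_0$ has non-empty interior.

Let $\|\cdot\|_s$ be the Hölder norm of order $s$. It bounds the derivatives up to order $r=\lceil s\rceil-1$ and the $(s-r)$-Hölder constants of those of order $r$. For given $s\ge1$ and $B>1$ we assume:

**A.1** The function $g$ is measurable, and $\|g(\cdot,\cdot;\theta)\|_s\le B$ for all $\theta\in\Theta$.

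**A.2** The variable $g(x,\varepsilon_t;\theta)$ has a density $p(y|x;\theta)\in[1/B,B]$ on $[0,1]^d$ which is differentiable in $\theta$. Both $p$ and $\nabla_\theta p$ are Lipschitz in $(x,y,\theta)$ with constant $B$. The density of $W_t$ takes values in $[1/B,B]$.

**A.3** For all $\theta,\theta'\in\Theta$,
$$\iint\{p(y|x;\theta)-p(y|x;\theta')\}^2\,dy\,dx\ge|\theta-\theta'|^2/B^2 .$$

Only (A.1) involves the smoothness index. Assumption (A.2) makes the likelihood regular and implies Doeblin's condition, while (A.3) gives identification and non-singular information. Let $\mathcal M=\mathcal M(s,B)$ collect all choices of $g$, $\theta\in\Theta_0$, covariate density and initial values which satisfy (A.1)–(A.3).

The statistician knows $s$, $B$, $\Theta$ and $\Theta_0$, but can learn about $g$ only by running it. A *call* submits a point $(x,\varepsilon,\theta')$ and returns $g(x,\varepsilon;\theta')$. An estimator has *budget* $N=N_n\ge1$ if it is a measurable, possibly randomized, procedure which makes at most $N$ calls. Each call may depend on the data and on earlier answers. The budget covers the entire computation, including the search over $\Theta$.

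Let $S=\nabla_\theta\log p$ be the score at the true parameter, and let $I=E_\pi[SS^\top]$, where $\pi$ is the stationary law of $(X_t,Y_t)$. An estimator is *root-$n$ consistent* if $\sqrt n(\hat\theta-\theta)=O_P(1)$ uniformly over $\mathcal M$. It is *efficient* if, uniformly over $\mathcal M$,
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{t=1}^nI^{-1}S(X_t,Y_t)+o_P(1). \tag{2}$$
This is the usual expansion of the infeasible maximum likelihood estimator, and it implies the limit $\mathcal N(0,I^{-1})$. Define
$$\kappa=k+m-1,\qquad N_n^*=n^{\kappa/(\kappa+2s)} .$$

**Theorem 1** *Let $\kappa\ge1$ and $s\ge1$. There is a constant $B_0$, depending only on $s$, $\Theta$, $\Theta_0$ and the dimensions, such that for $B\ge B_0$:*

*(i) A root-$n$ consistent estimator with budget $N_n$ exists if and only if $\liminf N_n/N_n^*>0$.*

*(ii) An efficient estimator with budget $N_n$ exists if and only if $N_n/N_n^*\to\infty$.*

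*The "if" parts hold for every $B$.*

**Remark 2**

1. The exponent is below one in every dimension, does not involve $\dim\theta$, and tends to zero as $s\to\infty$. The number of calls per observation can therefore tend to zero.

2. The optimal randomized error for integrating an $s$-smooth function of $D$ variables is of order $N^{-s/D-1/2}$ (Bakhvalov, 1959). This suggests the threshold $n^{D/(D+2s)}$ with $D=k+m$. The true threshold has one dimension less. A moment function which is piecewise constant in $y$ requires accurate knowledge of $g$ only near the hypersurfaces where $g$ crosses a cell boundary, and such moments suffice for efficiency.

3. The "only if" parts remain true, with the same proof, if each call also returns the derivatives of $g$.

4. The theorem is a worst-case statement over $\mathcal M$, and it counts calls only, not other arithmetic. It does not cover unbounded shocks, latent state variables or adaptation to $s$.

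The estimator is built in two stages. A crude histogram version of NPSMLE gives a consistent starting value and a step-function approximation to the score. We then solve the corresponding moment equation by scoring iterations with geometrically increasing budgets, computing the moments by adaptive refinement around the cell boundaries.

Several ingredients are borrowed. Correcting an interpolant by Monte Carlo goes back to Bakhvalov (1959). Li and Xiu (2010) run the true model only where a surrogate is ambiguous, and Griewank et al. (2018) remove one variable when integrating a jump. The lower bound adapts the van Trees inequality (Gill and Levit, 1995). The additional difficulty there is that the estimator can use the data both to learn about the simulator and to decide where to call it.

## 2 Two Examples

The first example concerns NPSMLE, simulated moments and indirect inference in their standard forms. These methods draw shocks at random and use only the resulting output. We say that an estimator with budget $N$ is *blind* if it operates as follows. Independent uniform shocks $\varepsilon^{(1)},\dots,\varepsilon^{(N)}$ are drawn and are not disclosed. Each of at most $N$ calls submits $(x,i,\theta')$ and returns $g(x,\varepsilon^{(i)};\theta')$. A shock may be used repeatedly, so common random numbers are allowed.

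**Theorem 3** *Let $s\ge1$ and $B\ge B_0$. A blind root-$n$ consistent estimator exists if and only if $\liminf N_n/n>0$. A blind efficient estimator exists if and only if $N_n/n\to\infty$.*

Thus no choice of kernel or bandwidth gives a sublinear budget. On the other hand, a blind method need not suffer from a curse of dimensionality, since any budget of larger order than $n$ is enough.

The second example is the scalar autoregression
$$Y_t=g(Y_{t-1},\dots,Y_{t-L},\varepsilon_t;\theta),$$
started from arbitrary values. The first shock moves $Y_t$ monotonically, and the remaining $m-1$ shocks may enter in any smooth way. Here (A.2) can be replaced by conditions on the simulator itself.

**Theorem 4** *Let $d=1$, $s\ge3$ and $\kappa=L+m-1\ge1$. Consider the simulators which satisfy (A.3) and the following conditions:*

*(a) $\|g\|_s\le B$ jointly in $(x,\varepsilon,\theta)$;*

*(b) $\partial g/\partial\varepsilon_1\ge1/B$;*

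*(c) $g=0$ when $\varepsilon_1=0$, and $g=1$ when $\varepsilon_1=1$.*

*For all sufficiently large $B$, statements (i) and (ii) of Theorem 1 hold for this class.*

With one lag and $s=3$, the threshold is $n^{1/7}$ for one shock, $n^{1/4}$ for two shocks and $n^{5/8}$ for ten shocks.

## 3 Proofs and Lemmas

Positive constants $c$ and $C$ depend only on $s$, $B$, $\Theta$, $\Theta_0$ and the dimensions. All stochastic orders are uniform over $\mathcal M$, and $e_i$ is the $i$th unit vector.

By (A.2), the Markov chain $(X_t,Y_t)$ has an $(L+1)$-step transition density between $B^{-L-2}$ and $B^{L+2}$. Its stationary density obeys the same bounds, and it is uniformly geometrically ergodic (Meyn and Tweedie, 1993, Ch. 16). Summing covariances gives, for bounded $\varphi$ and any initial values,
$$E\Big|\frac1n\sum_{t=1}^n\varphi(X_t,Y_t)-E_\pi\varphi\Big|^2\le \frac{C\|\varphi\|_\infty^2}{n}. \tag{3}$$
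Letting $\theta'\to\theta$ in (A.3) shows that the eigenvalues of $I$ are at least $c$. Hence $\psi:=I^{-1}S$ is bounded and Lipschitz, uniformly over $\mathcal M$.

Partition $[0,1]^d$ into $J^d$ cubes of side $1/J$, called cells. A function $\varphi(x,y)$ is a *$J$-step function* if $\varphi(x,\cdot)$ is constant on each cell. Our first lemma shows that the moments of such functions are cheap to compute.

**Lemma 5** *Let $\kappa\ge1$. Fix $\theta'\in\Theta$, points $x_1,\dots,x_n$ and a known $J$-step function $\varphi$ with $|\varphi|\le1$. Put*
$$\mu=\frac1n\sum_{t=1}^n\int\varphi(x_t,y)\,p(y|x_t;\theta')\,dy .$$
*If $N\ge CJ$, there is a randomized procedure with at most $N$ calls whose output satisfies*
$$\big(E|\hat\mu-\mu|^2\big)^{1/2}\le CJ^{1+s/\kappa}N^{-1/2-s/\kappa}.$$

**Proof.** We suppress $\theta'$ and measure distances in the maximum norm. Let $\Gamma$ be the union of the cell boundaries. Since $p\le B$,
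$$\mathrm{Leb}\{\varepsilon:\operatorname{dist}(g(x,\varepsilon),\Gamma)\le u\}\le CJu\qquad\text{for all }x\text{ and }u>0. \tag{4}$$
Let $\Lambda$ be a Lipschitz constant for all $g$ satisfying (A.1). We say that a dyadic cube of side $2^{-l}$ in $[0,1]^{k+m}$ is *undecided* if the value of $g$ at its center is within $\Lambda2^{-l}$ of $\Gamma$. Any other cube is mapped into a single cell, and one call at its center identifies that cell.

Starting from the whole cube, we subdivide the undecided cubes until level $l_*$ is reached. On an undecided cube of level $l$ we have $\operatorname{dist}(g,\Gamma)\le2\Lambda2^{-l}$. By (4), these cubes have total volume at most $CJ2^{-l}$. Their number is therefore at most
$$CJ2^{-l}2^{l(k+m)}=CJ2^{l\kappa}.$$

Put $\delta=2^{-l_*}$. On each undecided cube of level $l_*$, interpolate $g$ on a fixed tensor grid, scaled to the cube, by a polynomial $\tilde g$ of degree $\lceil s\rceil-1$ in each variable. Taylor's theorem and the stability of interpolation on a fixed grid give $|g-\tilde g|\le C'\delta^s$. Since $\kappa\ge1$, the calls made so far number at most $CJ2^{l_*\kappa}$. Choose the largest $l_*$ for which this bound is at most $N/2$. Then $\delta\le C(J/N)^{1/\kappa}$.

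Let $U$ be the set of points in these final undecided cubes at which $\operatorname{dist}(\tilde g,\Gamma)\le C'\delta^s$. Outside $U$ the cell containing $g$ is known. On $U$ we have $\operatorname{dist}(g,\Gamma)\le2C'\delta^s$.

Let $\nu$ be the product of the empirical measure of the $x_t$ and Lebesgue measure on $[0,1]^m$, so that $\mu=\int\varphi(x,g(x,\varepsilon))\,d\nu$. The integral over $U^c$ and the number $\nu(U)$ require no further calls, and $\nu(U)\le CJ\delta^s$ by (4). If $\nu(U)=0$ we are done. Otherwise, estimate the integral over $U$ from $\lfloor N/2\rfloor$ independent draws from $\nu(\cdot\,|U)$. This estimate is unbiased, and its standard deviation is at most $C\nu(U)N^{-1/2}\le CJ\delta^sN^{-1/2}$. ■

The second lemma supplies the starting values. Put $n_0=\lfloor\sqrt n\rfloor$ and $h=1/\lceil\log n\rceil$.

**Lemma 6** *Suppose that $N\ge n^{\gamma}$ for some $\gamma>0$ and all large $n$, and let $J=J_n\ge1$. From the first $n_0$ observations and at most $N/2$ blind calls, one can construct $\tilde\theta\in\Theta_0$ and a $J$-step function $\hat\psi$ with $|\hat\psi|\le C$ such that*
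$$|\tilde\theta-\theta|=O_P(h),\qquad \Delta_n:=\|\hat\psi-\psi\|_\infty\le C/J+o_P(1).$$

**Proof.** Take an $h^2$-net of $[0,1]^k\times\Theta$ with $O(h^{-2(k+q)})$ points, and divide the calls equally among these points. At each point, form a histogram with bins of side $h^2$, using fresh shocks. Let $\hat p(y|x;\theta')$ be the larger of $1/B$ and the histogram at the net point nearest to $(x,\theta')$.

The bias is $O(h^2)$ by (A.2). The numbers of points and bins are bounded by powers of $\log n$, while the number of draws per point exceeds a positive power of $n$. Chebyshev's inequality and a union bound give
$$\|\hat p-p\|_\infty=O_P(h^2). \tag{5}$$

Let $\tilde\theta$ maximize $n_0^{-1}\sum_{t\le n_0}\log\hat p(Y_t|X_t;\theta')$ over an $h$-net of $\Theta_0$ with $O(h^{-q})$ points. By (3) and (5), this criterion equals $E_\pi\log p(Y|X;\theta')+O_P(h^2)$ uniformly on the net. All densities involved are bounded above and below, so the Kullback–Leibler divergence is comparable to the squared $L^2$ distance. Thus (A.2) and (A.3) give
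$$c|\theta-\theta'|^2\le E_\pi\log\frac{p(Y|X;\theta)}{p(Y|X;\theta')}\le C|\theta-\theta'|^2 .$$
Comparing $\tilde\theta$ with the net point nearest to $\theta$ shows that $|\tilde\theta-\theta|=O_P(h)$.

For large $n$ the points $\tilde\theta+he_i$ lie in $\Theta$, and we define
$$\hat S_i(x,y)=\frac{\hat p(y|x;\tilde\theta+he_i)-\hat p(y|x;\tilde\theta)}{h\,\hat p(y|x;\tilde\theta)},\qquad \hat I=\frac1{n_0}\sum_{t\le n_0}(\hat S\hat S^\top)(X_t,Y_t).$$
By (5) and (A.2), $\|\hat S-S\|_\infty=O_P(h)$. By (3), $\hat I=I+o_P(1)$.

Set $\hat\psi(x,y)=\hat I^{-1}\hat S(x,[y])$, where $[y]$ is the center of the cell containing $y$. Replace $\hat\psi$ by zero if $\hat I$ is singular or if $\|\hat\psi\|_\infty>1+\sup_{\mathcal M}\|\psi\|_\infty$. This happens with probability tending to zero. The bound on $\Delta_n$ follows because $\psi$ is Lipschitz. ■

We next construct the simulators used for the lower bound. After a translation we may assume that $0$ is an interior point of $\Theta_0$. Covariates, if present, are taken to be uniform, and the initial values are fixed. Let
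$$f(u;\theta)=\exp\{\theta^\top\phi(u)-a(\theta)\},\qquad \phi_i(u)=\sqrt2\cos(\pi iu),\quad i=1,\dots,q,$$
be an exponential family on $[0,1]$, with distribution function $F$ and quantile function $Q$. All three functions are infinitely differentiable. Moreover, $f(\cdot\,;0)=1$ and $\nabla^2a(0)$ is the identity matrix.

Write $z=(x,\varepsilon_2,\dots,\varepsilon_m)\in[0,1]^\kappa$. For a real function $\zeta$ with $\|\zeta\|_s\le1$, define
$$g_\zeta(x,\varepsilon;\theta)=\big(Q(\varepsilon_1;\theta+\zeta(z)e_1),\,\varepsilon_2,\dots,\varepsilon_d\big). \tag{6}$$
Its transition density is
$$p(y|x;\theta)=\int_{[0,1]^{m-d}}f\big(y_1;\theta+\zeta(x,y_2,\dots,y_d,u)e_1\big)\,du .$$
Hence (A.1) and (A.2) hold for large $B$. Since $\nabla a$ is strongly monotone on compact sets,
$$(\theta-\theta')^\top\int\phi(y_1)\{p(y|x;\theta)-p(y|x;\theta')\}\,dy\ge c|\theta-\theta'|^2,$$
and (A.3) follows from the Cauchy–Schwarz inequality. The constants here do not depend on $B$. We choose $B_0$ so that every $g_\zeta$ satisfies (A.1)–(A.3) with $B_0/2$ in place of $B$.

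Let $b$ be an infinitely differentiable function which is positive on $(-1,1)$, zero elsewhere, and satisfies $\sum_{i\in\mathbb Z}b(\cdot-i)=1$. For an integer $K$ and $j\in\{0,\dots,K\}^\kappa$, put $b_j(z)=\prod_ib(Kz_i-j_i)$. These $M=(K+1)^\kappa$ functions sum to one on $[0,1]^\kappa$, and at most $2^\kappa$ of them are non-zero at any point. We take
$$\zeta=\sum_j\zeta_jb_j,\qquad|\zeta_j|\le\delta:=c_0K^{-s},$$
with $c_0$ so small that $\|\zeta\|_s\le1$ for all $K$.

Let $\omega(u)\propto(1-u^2)^3$ be a density on $[-1,1]$, and put $C_0=\int(\omega')^2/\omega$. Fix $H>0$. Our prior sets $\theta=\vartheta e_1$ and makes $\sqrt n\vartheta/H$ and all the $\zeta_j/\delta$ independent with density $\omega$. Given an estimator with budget $N$, let $\hat\vartheta$ be its first coordinate clipped to $[-H/\sqrt n,H/\sqrt n]$. Write $r_n=nE(\hat\vartheta-\vartheta)^2$ for the Bayes risk.

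**Lemma 7** *Let $\kappa\ge1$ and $K\to\infty$.*

*(i) If $N/M\to0$ and $M/N_n^*\to0$, then $\liminf r_n\ge H^2/C_0$.*

*(ii) There is $c_1>0$ such that, if $N\le c_1M$ and $M\le C_1N_n^*$ for a constant $C_1$, then*
$$\liminf r_n\ge(1-c_2+C_0/H^2)^{-1}.$$
*Here $c_2\in(0,1)$ depends on $C_1$ but not on $H$.*

**Proof.** We give the estimator additional information. First, it observes $z_t=(X_t,\varepsilon_{t,2},\dots,\varepsilon_{t,m})$ for every $t$. Second, a call at $(x,\varepsilon,\theta')$ reveals, one at a time and in a fixed order, all $\zeta_j$ with $b_j(z)\ne0$. These coefficients determine the answer to the call and all its derivatives. Let $\mathcal R$ be the final set of revealed indices, so that $|\mathcal R|\le2^\kappa N$. We condition throughout on the internal randomization of the estimator.

The enlarged data consist of $(W_t,Y_{t,1},\varepsilon_{t,2},\dots,\varepsilon_{t,m})$, $t\le n$. Their joint density with $(\vartheta,\zeta)$ is
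$$w=\text{prior}\times\prod_{t=1}^nf(Y_{t,1};\beta_te_1),\qquad\beta_t=\vartheta+\sum_j\zeta_jb_j(z_t).$$
Let $P_\vartheta$ and $P_j$ be the derivatives of the log prior with respect to $\vartheta$ and $\zeta_j$. Put
$$\xi_t=\phi_1(Y_{t,1})-\partial_1a(\beta_te_1),\qquad v_t=\partial_1^2a(\beta_te_1),\qquad D=\sum_t\xi_t,\qquad P=\sum_jP_j.$$
We have $v_t=1+o(1)$ uniformly, and
$$A_\vartheta:=\partial_\vartheta\log w=P_\vartheta+D,\qquad A_j:=\partial_{\zeta_j}\log w=P_j+\sum_tb_j(z_t)\xi_t .$$
Define $R=\sum_{j\in\mathcal R}A_j$ and $V=\sum_{j\notin\mathcal R}A_j$. Since the $b_j$ sum to one, $V=P+D-R$.

Given the parameters, the $\xi_t$ are martingale differences with conditional variances $v_t$. Together with the independence in the prior, this gives
$$ED^2=n+o(n),\qquad EP_\vartheta^2=\frac{C_0n}{H^2},\qquad E[P_\vartheta D]=0,\qquad EP^2=\frac{C_0M}{\delta^2}. \tag{7}$$
We also note that
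$$M/\delta^2\le CM^{1+2s/\kappa}=Cn(M/N_n^*)^{1+2s/\kappa}. \tag{8}$$

*Step 1: An information inequality.* Regard $\hat\vartheta$ and $\mathcal R$ as functions of the data and $\zeta$. They do not depend on $\vartheta$, so integration by parts gives $E[(\hat\vartheta-\vartheta)A_\vartheta]=1$. All boundary terms in this proof vanish because $\omega(\pm1)=\omega'(\pm1)=0$.

Hold the data and the other coefficients fixed. Changing $\zeta_j$ cannot affect the run of the estimator before $\zeta_j$ is revealed. Hence neither $1\{j\notin\mathcal R\}$ nor $\hat\vartheta\,1\{j\notin\mathcal R\}$ depends on $\zeta_j$. Integrating in $\zeta_j$ and summing over $j$ gives $E[(\hat\vartheta-\vartheta)V]=0$. By the Cauchy–Schwarz inequality, for every real $\varrho$,
$$E(\hat\vartheta-\vartheta)^2\ge\frac1{E(A_\vartheta-\varrho V)^2}. \tag{9}$$

*Step 2: The amount of data per coefficient.* Put $n_j=\sum_tb_j(z_t)$. We claim that, for large $n$,
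$$E\max_jn_j\le Cn/M. \tag{10}$$
Condition on the parameters. For $t>L$, given all shocks and covariates up to time $t-L-1$, the vector $z_t$ has density at most $C$. The conditional mean of $e^{b_j(z_t)}$ is therefore at most $1+C/M$.

Split the sum $n_j$ into residue classes modulo $L+1$ and iterate this bound within each class. Convexity then gives $E\exp\{n_j/(L+1)\}\le\exp(1+Cn/M)$. Hence $E\max_jn_j\le(L+1)(\log M+1+Cn/M)$. Since $M=O(N_n^*)$, we have $\log M=o(n/M)$, and (10) follows.

*Step 3: The revealed coefficients.* For $j\ne l$, let $\mathcal E_{jl}$ be the event that both indices are revealed, with $j$ before $l$. Its indicator does not depend on $\zeta_l$, so integration by parts in $\zeta_l$ yields
$$E[1_{\mathcal E_{jl}}A_jA_l]=-E[1_{\mathcal E_{jl}}\partial_{\zeta_l}A_j].$$
In the same way, $E[1\{j\in\mathcal R\}A_j^2]=-E[1\{j\in\mathcal R\}\partial_{\zeta_j}A_j]$. Adding these identities gives
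$$ER^2=E\sum_{j,l\in\mathcal R}\sum_tb_j(z_t)b_l(z_t)v_t-E\sum_{j\in\mathcal R}\partial_{\zeta_j}P_j .$$
In the first term we use $\sum_lb_l=1$, $v_t\le2$ and (10). The second term is at most $\sum_jE|\partial_{\zeta_j}P_j|\le CM/\delta^2$ in absolute value, because $\int|(\log\omega)''|\,\omega<\infty$. Thus
$$ER^2\le CnN/M+CM/\delta^2. \tag{11}$$
Integration by parts in $\vartheta$, together with (10), also gives
$$E[A_\vartheta V]=E\sum_{j\notin\mathcal R}\sum_tb_j(z_t)v_t\ge n-o(n)-CnN/M. \tag{12}$$

*Step 4: Conclusion.* For (i), take $\varrho=1$, so that $A_\vartheta-V=P_\vartheta-P+R$. By (7), (8) and (11), both $EP^2$ and $ER^2$ are $o(n)$. The claim follows from (9).

For (ii), choose $c_1$ so that (12) gives $E[A_\vartheta V]\ge n/2$ for large $n$. By (7), (8) and (11), $EV^2\le C_2n$ for large $n$, where $C_2\ge1$ depends on $C_1$ but not on $H$. With $\varrho=1/(2C_2)$,
$$n^{-1}E(A_\vartheta-\varrho V)^2\le1+\frac{C_0}{H^2}-\varrho+\varrho^2C_2+o(1)=1+\frac{C_0}{H^2}-\frac1{4C_2}+o(1).$$
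Now apply (9), with $c_2=1/(4C_2)$. ■

**Proof of Theorem 1.** *Sufficiency.* For part (ii), take $J=\lceil\min\{\log n,(N/N_n^*)^{1/4}\}\rceil$. For part (i), take $J$ to be a large constant, specified below. Obtain $\tilde\theta$ and $\hat\psi$ from Lemma 6. With $n_1=n-n_0$, define
$$\mu(\theta')=\frac1{n_1}\sum_{t>n_0}\int\hat\psi(X_t,y)\,p(y|X_t;\theta')\,dy,$$
$$T(\theta')=\theta'+\frac1{n_1}\sum_{t>n_0}\hat\psi(X_t,Y_t)-\mu(\theta').$$

Let $\mathbb B$ be the closed ball with center $\tilde\theta$ and radius $\sqrt h$. It lies in $\Theta$ for large $n$. Put $\ell=\lfloor\frac12\log_2N\rfloor$ and $N^{(l)}=\lfloor2^{l-\ell-2}N\rfloor$ for $l=1,\dots,\ell$. These budgets sum to at most $N/2$. Each is at least $\lfloor\sqrt N/2\rfloor$, which eventually exceeds $CJ$.

Starting from $\theta^{(0)}=\tilde\theta$, evaluate $\mu(\theta^{(l-1)})$ by Lemma 5 with budget $N^{(l)}$, and project the resulting approximation of $T(\theta^{(l-1)})$ onto $\mathbb B$. Thus
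$$\theta^{(l)}=\operatorname{Proj}_{\mathbb B}\{T(\theta^{(l-1)})+\eta_l\},\qquad E|\eta_l|\le C\,2^{(\ell-l)(1/2+s/\kappa)}\,\tau_n,$$
where
$$\tau_n=J^{1+s/\kappa}N^{-1/2-s/\kappa}=J^{1+s/\kappa}(N/N_n^*)^{-1/2-s/\kappa}\,n^{-1/2}.$$
Our choice of $J$ gives $\tau_n=o(n^{-1/2})$ in part (ii) and $\tau_n=O(n^{-1/2})$ in part (i). The estimator is $\hat\theta=\theta^{(\ell)}$.

Put $\theta^*=T(\theta)$. Given the information used in Lemma 6, $\theta^*-\theta$ is an average of martingale differences. Since $\int\psi(x,y)p(y|x;\theta)\,dy=0$, its conditional mean square distance from $n_1^{-1}\sum_{t>n_0}\psi(X_t,Y_t)$ is at most $C\Delta_n^2/n_1$. As $n_0=o(n)$, it follows that
$$\theta^*-\theta=\frac1n\sum_{t=1}^n\psi(X_t,Y_t)+O_P\big((J^{-1}+o(1))\,n^{-1/2}\big). \tag{13}$$
In particular, $\theta$ and $\theta^*$ both lie in $\mathbb B$ with probability tending to one.

Next,
$$\nabla T(\theta')=\mathrm{Id}-\frac1{n_1}\sum_{t>n_0}\int\hat\psi(X_t,y)\,\nabla_\theta p(y|X_t;\theta')^\top dy .$$
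If $\hat\psi$ and $\theta'$ are replaced by $\psi$ and $\theta$, the average converges to $I^{-1}I=\mathrm{Id}$ by (3). By (A.2) and Lemma 6, the Lipschitz constant $\rho_n$ of $T$ on $\mathbb B$ therefore satisfies $\rho_n\le C/J+o_P(1)$.

Projection onto $\mathbb B$ does not increase distances. On the event $\theta,\theta^*\in\mathbb B$,
$$|\theta^{(l)}-\theta^*|\le\rho_n|\theta^{(l-1)}-\theta^*|+\rho_n|\theta^*-\theta|+|\eta_l| .$$
If also $\rho_n\le\bar\rho:=2^{-2-s/\kappa}$, iterating this inequality gives
$$|\hat\theta-\theta^*|\le\rho_n^\ell+2\rho_n|\theta^*-\theta|+\sum_{l=1}^\ell\bar\rho^{\,\ell-l}|\eta_l| . \tag{14}$$
The last sum has expectation at most $C\tau_n$. Also, $\ell\ge c\log n$ for large $n$.

In part (ii) we have $\rho_n=o_P(1)$. Every term on the right of (14) is then $o_P(n^{-1/2})$, and (13) gives (2). In part (i), choose the constant $J$ so large that $\rho_n\le\bar\rho$ and $\rho_n^\ell\le n^{-1/2}$ with probability tending to one. Then (13) and (14) give $\hat\theta-\theta=O_P(n^{-1/2})$.

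*Necessity.* Clipping ensures that
$$n(\hat\vartheta-\vartheta)^2\le\min\{n(\hat\theta_1-\vartheta)^2,\,4H^2\}. \tag{15}$$

Suppose that $N/N_n^*\to0$ along a subsequence, and choose $K$ so that $M\asymp(NN_n^*)^{1/2}$. Lemma 7(i) gives $\liminf r_n\ge H^2/C_0$ for every $H$. If $\hat\theta$ were root-$n$ consistent, (15) would give $H^{-2}\limsup r_n\to0$ as $H\to\infty$. This contradiction proves necessity in part (i).

Suppose instead that $N=O(N_n^*)$ along a subsequence. Choose $K$ so that $M\asymp N_n^*$ and $N\le c_1M$. For large $H$, Lemma 7(ii) gives $\liminf r_n>1$.

Uniformly over the support of the prior, $p=1+o(1)$ and $S=\phi(y_1)+o(1)$, so that $I\to\mathrm{Id}$. The first coordinate of $n^{-1/2}\sum_tI^{-1}S(X_t,Y_t)$ therefore has second moment $1+o(1)$. The function $u\mapsto\min(u^2,4H^2)$ is bounded and Lipschitz, so (2) and (15) would imply $\limsup r_n\le1$. Hence no estimator is efficient. ■

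**Proof of Theorem 3.** For sufficiency, use the estimator above with $J=\lceil\log n\rceil$, and replace Lemma 5 by plain Monte Carlo. Each call in step $l$ picks $t>n_0$ uniformly at random and simulates from $X_t$ with a fresh shock. The procedure is blind, and $E|\eta_l|\le C2^{(\ell-l)/2}N^{-1/2}$. The last sum in (14) is now $O_P(N^{-1/2})$, and the other terms are unchanged. Both sufficiency claims follow.

For necessity, let $g_0$ be the simulator (6) with $\zeta=0$. Put $v=H/\sqrt n$ and
$$g^v(x,\varepsilon;\theta)=g_0\big(x,(Q(\varepsilon_1;ve_1),\varepsilon_2,\dots,\varepsilon_m);\theta\big).$$
The transition density of $g^v$ is $f(y_1;\theta)\,f(F(y_1;\theta);ve_1)$. Both $g^v$ and this density differ from their values at $v=0$ by $O(v)$ in every Hölder norm. Hence $g^v$ satisfies (A.1)–(A.3) for small $v$.

Compare model A, with simulator $g_0$ and parameter $ve_1$, and model B, with simulator $g^v$ and parameter $0$. Since $Q(u;0)=u$, the data have the same law in both models. A blind estimator in model B behaves exactly as in model A, except that the first coordinates of the $N$ hidden shocks have density $f(\cdot\,;ve_1)$. The likelihood ratio of these shocks has second moment
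$$\Big(\int f(u;ve_1)^2\,du\Big)^N\le\exp(CH^2N/n). \tag{16}$$

If $N/n\to0$ along a subsequence, let $H\to\infty$ so slowly that $H^2N/n\to0$. By (16), the two laws of $\hat\theta$ merge in total variation. The parameters differ by $H/\sqrt n$, so root-$n$ consistency fails.

If $N=O(n)$ along a subsequence, take $H=1$. By (16), any event whose probability tends to zero under A also has probability tending to zero under B. In both models $I^{-1}S=\phi(y_1)+O(v)$, and both functions have conditional mean zero under the common law of the data. The sums in (2) for the two models therefore differ by $o_P(1)$. Let $Z_n$ denote either normalized sum.

Efficiency in model A gives $\sqrt n\hat\theta=e_1+Z_n+o_P(1)$, and this expansion carries over to model B. Efficiency in model B gives $\sqrt n\hat\theta=Z_n+o_P(1)$. The two expansions are incompatible. ■

**Proof of Theorem 4.** By (b) and (c), $\varepsilon_1\mapsto g$ is a bijection of $[0,1]$. Let $G(y,z;\theta)$ be its inverse. Then
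$$p(y|x;\theta)=\int\partial_yG(y,z;\theta)\,d\varepsilon_2\cdots d\varepsilon_m .$$
By (a) and (b), $\partial_yG$ lies between $1/B$ and $B$. Implicit differentiation shows that the derivatives of $G$ up to order two are bounded and Lipschitz, with constants controlled by $B$. Hence the class is contained in $\mathcal M(s,B')$ for some $B'$, and the sufficiency parts of Theorem 1 apply.

For large $B$, every simulator (6) with $d=1$ satisfies (a)–(c) and (A.3). The necessity proof of Theorem 1 uses only these simulators, so it applies as well. ■

## References

Bakhvalov, N.S. (1959) On the Approximate Calculation of Multiple Integrals (in Russian). English translation in *Journal of Complexity* 31 (2015), 502–516.

Bharti, A., M. Naslidnyk, O. Key, S. Kaski and F.-X. Briol (2023) Optimally-Weighted Estimators of the Maximum Mean Discrepancy for Likelihood-Free Inference. *Proceedings of the 40th International Conference on Machine Learning*.

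Fermanian, J.-D. and B. Salanié (2004) A Nonparametric Simulated Maximum Likelihood Estimation Method. *Econometric Theory* 20, 701–734.

Forneron, J.-J. (2019) A Scrambled Method of Moments. Manuscript, Boston University.

Gallant, A.R. and J.R. Long (1997) Estimating Stochastic Differential Equations Efficiently by Minimum Chi-Squared. *Biometrika* 84, 125–141.

Gill, R.D. and B.Y. Levit (1995) Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli* 1, 59–79.

Griewank, A., F.Y. Kuo, H. Leövey and I.H. Sloan (2018) High Dimensional Integration of Kinks and Jumps: Smoothing by Preintegration. *Journal of Computational and Applied Mathematics* 344, 259–274.

Hansen, B.E. (2008) Uniform Convergence Rates for Kernel Estimation with Dependent Data. *Econometric Theory* 24, 726–748.

Kristensen, D. (2008) Uniform Convergence Rates of Kernel Estimators with Heterogenous, Dependent Data. CREATES Research Paper 2008-37.

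Kristensen, D. and Y. Shin (2012) Estimation of Dynamic Models with Nonparametric Simulated Maximum Likelihood. *Journal of Econometrics* 167, 76–94.

Li, J. and D. Xiu (2010) Evaluation of Failure Probability via Surrogate Models. *Journal of Computational Physics* 229, 8966–8980.

McFadden, D. (1989) A Method of Simulated Moments for Estimation of Discrete Response Models without Numerical Integration. *Econometrica* 57, 995–1026.

Meyn, S.P. and R.L. Tweedie (1993) *Markov Chains and Stochastic Stability*. New York: Springer-Verlag.

Nickl, R. and B.M. Pötscher (2010) Efficient Simulation-Based Minimum Distance Estimation and Indirect Inference. *Mathematical Methods of Statistics* 19, 327–364.

Niu, Z., J. Meier and F.-X. Briol (2023) Discrepancy-Based Inference for Intractable Generative Models Using Quasi-Monte Carlo. *Electronic Journal of Statistics* 17, 1411–1456.

Pakes, A. and D. Pollard (1989) Simulation and the Asymptotics of Optimization Estimators. *Econometrica* 57, 1027–1057.
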